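# How much can it pay to optimize AUC in $\mathbb R^d$?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Skiena asked whether optimizing the area under the ROC curve (AUC) gains so little because of the objective itself or because it is optimized poorly. We study the worst case for linear scorers when every objective is minimized exactly. The *payoff* of a nonseparable dataset is the factor, in misranked pairs, by which the AUC optimum beats the best monotone pointwise loss chosen for that dataset.

For $n$ examples in fixed dimension $d$, the payoff is $O(1)$ if $d=2$, $O((\log\log n)^2)$ if $d=3$, and $O((\log n)^{1-2/(d-1)})$ if $d\ge4$. For $d\ge8$ it can be $\Omega((\log n)^{1-2/(d-5)}/(\log\log n)^2)$. The worst case is therefore a fractional power of $\log n$, with exponent $1-2/d+O(1/d^2)$. The losses in the upper bound are nonconvex and are built from an optimal scorer, so they do not give a faster algorithm.

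## 1 Introduction

Linear classifiers are usually trained with a *pointwise* loss, which charges each example separately. They are often evaluated by AUC, which counts correctly ordered pairs. Zhou and Skiena (2023) measured the cost of this mismatch with an exact optimizer, AUC-opt. On 50 training sets it was significantly better than balanced logistic regression 17 times in $\mathbb R^2$ and 4 times in $\mathbb R^3$. Its running time confined the experiment to low dimensions.

Two questions remain. When AUC-opt wins, would a better pointwise loss have closed the gap? And are $\mathbb R^2$ and $\mathbb R^3$ representative of higher dimensions?

We address both by letting the standard classifier use any monotone loss, with shape and class weights chosen after seeing the data. Any gap that survives is due to the pointwise form of the objective. Our contributions are:

- For each $d\ge8$ we construct datasets on which all such losses fail at once. The factor lost is $\Omega((\log n)^{1-2/(d-5)}/(\log\log n)^2)$ (Theorem 1).
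- Every nonseparable dataset in $\mathbb R^d$, $d\ge4$, has a loss that loses only $O((\log n)^{1-2/(d-1)})$. The factor is constant in $\mathbb R^2$ and $O((\log\log n)^2)$ in $\mathbb R^3$ (Theorem 2). In the worst case, the two dimensions tested are thus unrepresentative.
- The upper bound comes from a general theorem on minimizing several halfspace-counting objectives through one weighted sum. That theorem is tight up to constants for every $d\ge4$ (Theorem 3).

### Related Work

**Pointwise losses for ranking.** Cortes and Mohri (2004) study the distribution of AUC at a fixed error rate. Kotłowski, Dembczyński and Hüllermeier (2011), Agarwal (2014), and Gao and Zhou (2015) bound ranking regret by the regret of a pointwise loss. Their benchmark is the Bayes scorer. Mao, Mohri and Zhong (2025) treat restricted classes, with extra terms that need not vanish under misspecification. We compare with the best linear scorer and make no assumption on the labels.

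**Failures of surrogates.** Rudin and Wang (2018) give an example in which the exponential ranking loss and AUC prefer opposite orders. Ben-David et al. (2012) ask how well the best convex loss approximates linear classification error. Theorem 1 also covers nonconvex losses that depend on the data.

**Geometric tools.** Weighted sums are known to miss Pareto optima (Das and Dennis 1997), and Theorem 3 bounds the resulting loss. Lemma 2 combines centerpoints with the random sampling idea of Clarkson and Shor (1989). Its repeated ray shooting into lower-dimensional flats resembles Meiser's (1993) point location. We know of no earlier dimension-dependent bound on the payoff.

### Paper outline and notations

Section 2 states the problem, Section 3 gives the lower bound, and Section 4 proves the upper bound. The full proof of Theorem 1 is in the supplementary material.

A dataset $\mathcal D$ has $n_+$ positive and $n_-$ negative examples in $\mathbb R^d$, with $n=n_++n_-$. The uniform measures on the two classes are $P$ and $N$. The constant $C$ and all implied constants depend only on $d$.

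## 2 Preliminaries

**Definition 1 (Rank loss).** For $w\in\mathbb R^d$, let $L(w)=1-\mathrm{AUC}(w)$ be the fraction of positive–negative pairs with $w^\top x^+\le w^\top x^-$. Linear AUC optimization (LAO) finds a minimizer $w^\star$, whose rank loss is $L^\star$.

We assume $L^\star>0$ and put
$$m=\lceil\log_2(1/L^\star)\rceil+1 .$$
Since $L^\star\ge1/(n_+n_-)$, we have $m=O(\log n)$.

**Definition 2 (Pointwise loss).** A pointwise loss $\ell$ consists of a nonincreasing $\ell_+:\mathbb R\to\mathbb R$ and a nondecreasing $\ell_-:\mathbb R\to\mathbb R$. Its risk is
$$R_\ell(w)=\mathbb E_P\,\ell_+(w^\top x)+\mathbb E_N\,\ell_-(w^\top x).$$

This includes the logistic, hinge, exponential, ramp and 0-1 losses with any class weights. It excludes regularizers, example-specific weights and nonmonotone losses.

**Problem 1 (Payoff).** A loss is *$K$-accurate* on $\mathcal D$ if $R_\ell$ has a minimizer and every minimizer $w$ satisfies $L(w)\le KL^\star$. The payoff of $\mathcal D$ is the infimum of the $K$ for which such a loss exists. How large can it be?

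We use three classical facts.

- **Centerpoints** (Rado 1946). The convex hull of a finite weighted set in $\mathbb R^d$ contains a point such that every halfspace containing it holds at least $1/(d+1)$ of the weight.
- **Fixed points** (Kakutani 1941). A correspondence from a simplex to itself with closed graph and nonempty convex values has a fixed point.
- **Samples** (Vapnik and Chervonenkis 1971). A probability measure on $\mathbb R^d$ is approximated within $\varepsilon$ on all halfspaces by a multiset of $O(\varepsilon^{-2}\log(1/\varepsilon))$ points from its support.

## 3 Limits of pointwise losses

**Theorem 1.** Fix $d\ge8$. There are $c_d>0$ and datasets in $\mathbb R^d$, with $m$ arbitrarily large and $\log n=\Theta(m)$, for which the following holds with
$$K=c_d\,\frac{m^{1-2/(d-5)}}{\log^2m}.$$
For every pointwise loss $\ell$ and every $w$ with $L(w)\le KL^\star$, some $w'$ has
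$$L(w')>KL^\star\qquad\text{and}\qquad R_\ell(w')\le R_\ell(w).$$
The last inequality is strict if $\ell_+$ or $\ell_-$ is strictly monotone. In particular the payoff is at least $K$. The same holds for scorers with an intercept.

*Proof sketch.* For each scorer $w$ with small rank loss we find a random *rival* with large rank loss. The rival's positive scores are stochastically larger than those of $w$, and its negative scores are stochastically smaller. Every pointwise loss therefore weakly prefers some rival.

Each rival misranks one of $\Theta(m)$ small blocks of positives and negatives. Pointwise risk is linear in the size of the block, while rank loss is quadratic. The rivals recover the linear cost by ranking a $1/k$ fraction of certain outliers better. An arrangement of $O(k)$ halfspaces in $\mathbb R^p$ can give this advantage to $\Theta(k^{p-1})$ points in convex position. Four more coordinates turn it into an advantage at every score threshold. The supplementary material gives the complete proof. ∎

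## 4 Proposed losses for LAO

Define
$$\kappa_2(m)=1,\qquad \kappa_3(m)=\log^2(2m),\qquad \kappa_d(m)=m^{1-2/(d-1)}\quad(d\ge4).$$

**Theorem 2.** Let $d\ge2$. Every dataset in $\mathbb R^d$ with $L^\star>0$ has an $O(\kappa_d(m))$-accurate pointwise loss. Both $\ell_+$ and $\ell_-$ are step functions with at most $m$ jumps.

For scorers with an intercept, apply the theorem in dimension $d+1$.

### 4.1 A trivial loss

A *counting function* on $\mathbb R^d$ is a finite nonnegative combination of indicators of open halfspaces. We allow $\emptyset$ and $\mathbb R^d$ as halfspaces.

**Lemma 1.** There are counting functions $h=(h_1,\dots,h_m)$ such that
$$4L(w)\le\|h(w)\|_2^2\ \text{ for all }w,\qquad \|h(w^\star)\|_2^2\le28L^\star .$$
Each $h_i$ is the risk of a pointwise step loss with at most one jump per class.

*Proof.* For $1\le i<m$, let $z_i$ be the least $z$ with $P(w^{\star\top}x\le z)\ge2^{-i}$, and put
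$$q_i=N(w^{\star\top}x\ge z_i)+L^\star .$$
Choose $z_i'<z_i$ so that no negative score of $w^\star$ lies in $(z_i',z_i)$. Set $z_0=\infty$, $z_m=z_m'=-\infty$ and $q_m=1$. With $\alpha_i=(2^{1-i}/q_i)^{1/2}$, define
$$h_i(w)=\alpha_i\,N(w^\top x>z_i')+\alpha_i^{-1}P(w^\top x<z_{i-1}).$$

If a misranked pair has its positive score in $[z_i,z_{i-1})$, its negative score exceeds $z_i'$. Hence
$$L(w)\le\sum_iN(w^\top x>z_i')\,P(w^\top x<z_{i-1})\le\tfrac14\sum_ih_i(w)^2 .$$

For every $z$ we have $\sum_{1\le i<m,\ z_i\le z}2^{-i}\le2P(w^{\star\top}x\le z)$. Averaging over the negative scores $z$ of $w^\star$ gives $\sum_{1\le i<m}2^{-i}q_i\le3L^\star$. Also $h_i(w^\star)^2\le4\cdot2^{1-i}q_i$ and $2^{1-m}\le L^\star$. Summing gives $28L^\star$. ∎

A minimizer $w$ of $\sum_ih_i$ satisfies $\|h(w)\|_2\le\|h(w^\star)\|_1\le\sqrt m\,\|h(w^\star)\|_2$. Equal weights are therefore $7m$-accurate. To improve on this we use the dimension.

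### 4.2 Removing rare spikes

Suppose that many minimizers of a sum each have a few unusually large terms, and that each term is rarely large. We show that a cheap move would then remove those terms from one of the minimizers.

**Lemma 2.** Let $d\ge2$ and $\Gamma=(2d+3)^d$. Let $F=\sum_iF_i$ be a finite sum of counting functions on $\mathbb R^d$, with minimum $V$. Let $\lambda$ be a finitely supported distribution on minimizers of $F$. Suppose that $\beta>0$ and $t_i\in[0,\infty]$ satisfy $\lambda(F_i>t_i)\le\beta$ for all $i$. Then some $u$ in the support of $\lambda$ has
$$\sum_{i:\,F_i(u)>2\Gamma t_i}F_i(u)\le C\,V\beta^{1/(d-1)} .$$

*Proof.* Put $r=\lfloor\frac12(2(d+1)\beta)^{-1/(d-1)}\rfloor$. If $r<4d^2$, then $\beta$ is bounded below and the claim follows from $F(u)=V$. Assume $r\ge4d^2$.

Place a token of mass $\lambda(u)$ at each support point $u$. Call it *$i$-calm* if $F_i(u)\le t_i$ at this starting point. We move and discard tokens, charging each token the weight of the halfspaces it enters. After $j\le d-1$ rounds we maintain:

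1. The survivors have mass at least $(2r)^{-j}$ and lie in a flat of dimension $d-j$.
2. Each survivor has been charged at most $4j(d+1)V/r\le V$.
3. Each $i$-calm survivor has $F_i\le(2d+3)^jt_i$ at its current position.

Let $o$ be a centerpoint of the survivors. By (2), $F\le2V$ at all of them, so
$$F(o)\le2(d+1)V .$$
By (1) and the choice of $r$, at most a $1/(2(d+1))$ fraction of the survivors is not $i$-calm. Thus every halfspace containing $o$ holds $i$-calm tokens making up at least that fraction of the survivors. Therefore
$$F_i(o)\le2(d+1)(2d+3)^jt_i\qquad\text{for all }i.\tag{1}$$

Suppose $j<d-1$. If $F(o)=0$, move all tokens to $o$ at no charge. Otherwise draw $r-1$ independent halfspaces from those containing $o$, with probabilities proportional to weight. Move each token straight toward $o$. Stop it on the boundary of the first sampled halfspace that it would enter, or at $o$ if there is none.

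A token can enter only halfspaces that contain $o$. It enters one only if it reaches that boundary strictly before it would enter any sampled halfspace. By symmetry, an $r$-th independent draw has this property with probability at most $1/r$. So the expected charge of each token is at most $F(o)/r$.

Fix a sample for which the average charge is at most $F(o)/r$. At least half of the mass is charged at most $2F(o)/r$, and we discard the rest. The remaining tokens lie in at most $r$ proper subflats, given by the sampled boundaries and by $\{o\}$. Keep the heaviest of them. This restores invariants 1 and 2. A move raises $F_i$ by at most $F_i(o)$, so inequality (1) restores invariant 3.

After $d-1$ rounds the survivors lie on a line. Let $v$ be the position of a median token and $u$ its starting point. A median is a centerpoint, so inequality (1) gives $F_i(v)\le\Gamma t_i$ for all $i$. Let $I=\{i:F_i(u)>2\Gamma t_i\}$. The terms in $I$ have at least halved, and the others have grown by at most the total charge. Hence
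$$V\le F(v)\le V+\frac{4d^2V}{r}-\frac12\sum_{i\in I}F_i(u),$$
which proves the lemma. ∎

### 4.3 Choosing the weights in $\mathbb R^d$

**Theorem 3.** Let $d\ge2$, and let $h_1,\dots,h_m$ be any counting functions on $\mathbb R^d$ with $h^\star=\min_u\|h(u)\|_2>0$. There are weights $\mu\in\mathbb R^m_{\ge0}$ such that every minimizer $u$ of $\langle\mu,h\rangle$ satisfies
$$\|h(u)\|_2\le C\sqrt{\kappa_d(m)}\;h^\star .$$

*Proof.* Let $X>0$, and suppose that every $\mu\ge0$ has a minimizer with $\|h\|_2\ge X$. It suffices to show $X\le C\sqrt{\kappa_d(m)}\,h^\star$.

Let the finite set $U$ contain one point for each value of $h$ of norm at least $X$. For a distribution $\lambda$ on $U$, define
$$\mu_i(\lambda)=\big(\mathbb E_\lambda\min(h_i,X)^2\big)^{1/2}.$$
Map $\lambda$ to the set of distributions on the minimizers of $\langle\mu(\lambda),h\rangle$ over $U$. Kakutani's theorem gives a fixed point $\lambda$, and we write $\mu=\mu(\lambda)$. By our supposition, $\lambda$ is supported on global minimizers. Their common value is
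$$V\le\|\mu\|_2\,h^\star .$$
Also $\|\mu\|_2\ge X$, because $\sum_i\min(h_i,X)^2\ge X^2$ on $U$.

For $b>0$ let
$$S_b(u)=\sum_i\mu_ih_i(u)\,\mathbf 1\big[b\mu_i<\min(h_i(u),X)\big].$$
On the support of $\lambda$ we have $S_b\le V$.

Fix $\varphi>0$ and suppose $\pi=\lambda(S_b>\varphi V)$ is positive. Apply Lemma 2 to $\lambda$ conditioned on this event, with $F_i=\mu_ih_i$. Take $t_i=b\mu_i^2/(2\Gamma)$ if $0<b\mu_i<X$, and $t_i=\infty$ otherwise. Markov's inequality for $\min(h_i,X)^2$ allows $\beta=4\Gamma^2/(\pi b^2)$. The sum in Lemma 2 is exactly $S_b$, so $\varphi\le C\beta^{1/(d-1)}$. Equivalently,
$$\lambda(S_b>\varphi V)\le C\,b^{-2}\varphi^{-(d-1)} .$$
Integrate over $\varphi\in[0,1]$, using also that probabilities are at most 1. For $b\ge1$ this gives
$$\mathbb E_\lambda S_b\le\begin{cases}CV\,b^{-2}\log(2b),&d=2,\\ CV\,b^{-2/(d-1)},&d\ge3.\end{cases}$$

The indices with $\mu_i\le X/(2\sqrt m)$ contribute at most a quarter of $\|\mu\|_2^2$. For every other index,
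$$\min(h_i,X)^2\le h_i\min(h_i,X)=\int_0^{2\sqrt m}\mu_ih_i\,\mathbf 1[b\mu_i<\min(h_i,X)]\,db .$$
Summing and taking expectations,
$$\tfrac34\|\mu\|_2^2\le\int_0^{2\sqrt m}\mathbb E_\lambda S_b\,db\le CV\sqrt{\kappa_d(m)}\le C\|\mu\|_2\,h^\star\sqrt{\kappa_d(m)} .$$
Since $X\le\|\mu\|_2$, the proof is complete. ∎

*Proof of Theorem 2.* Apply Theorem 3 to the functions of Lemma 1. Then $\langle\mu,h\rangle$ is the risk of a step loss. It takes finitely many values, so it has a minimizer. Every minimizer satisfies $4L(w)\le\|h(w)\|_2^2=O(\kappa_d(m)L^\star)$. ∎

**Remark (Theorem 3 is tight for $d\ge4$).** Let $Q=d+1$. Index $m=\Theta(k^{d-1})$ objectives by the vectors $a\in\mathbb Z_{\ge0}^d$ with sum $k$. Put
$$\Phi(u)=\#\{(j,t):0\le t\le k,\ u_j>Q^t\},\qquad h_a(u)=\Phi(u)+m\,\mathbf 1\Big[\sum_jQ^{-a_j}u_j<Q\Big].$$
The point $(Q^{a_j})_j$ has $\Phi=k$ and triggers only its own indicator. The average of $h$ over these points is therefore $k+1$ in each coordinate.

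If $\Phi(u)\le k$, then $u\le(Q^{a_j})_j$ for some $a$, so $u$ triggers an indicator. Hence every weighting has a minimizer that triggers one, and there $\|h\|_2^2\ge m^2$. At $(Q^k,\dots,Q^k)$ we have $\|h\|_2^2=O(mk^2)$. The ratio is $\Omega(m^{1-2/(d-1)})$.

## 5 Conclusion and future work

For linear scorers in dimension at least eight, the AUC objective can beat every monotone pointwise loss by an unbounded factor. In each fixed dimension the factor is at most a fractional power of $\log n$, and the exponent is $1-2/d+O(1/d^2)$. In the plane it is bounded.

We have not determined the exact exponent, nor whether the payoff is bounded for $3\le d\le7$. Since Theorem 3 is tight, a better upper bound must use more than the choice of weights, for example the positions of the jumps. It also remains open to find a good loss without first solving LAO.

## References

- Agarwal, S. 2014. Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR* 15.
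- Ben-David, S.; Loker, D.; Srebro, N.; Sridharan, K. 2012. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*.
- Clarkson, K.; Shor, P. 1989. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.
- Cortes, C.; Mohri, M. 2004. AUC optimization vs. error rate minimization. *NIPS*.
- Das, I.; Dennis, J. 1997. A closer look at drawbacks of minimizing weighted sums of objectives for Pareto set generation in multicriteria optimization problems. *Structural Optimization* 14.
- Gao, W.; Zhou, Z.-H. 2015. On the consistency of AUC pairwise optimization. *IJCAI*.
- Kakutani, S. 1941. A generalization of Brouwer's fixed point theorem. *Duke Math. J.* 8.
- Kotłowski, W.; Dembczyński, K.; Hüllermeier, E. 2011. Bipartite ranking through minimization of univariate loss. *ICML*.
- Mao, A.; Mohri, M.; Zhong, Y. 2025. Enhanced H-consistency bounds. *ALT*.
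- Meiser, S. 1993. Point location in arrangements of hyperplanes. *Inform. Comput.* 106.
- Rado, R. 1946. A theorem on general measure. *J. London Math. Soc.* 21.
- Rudin, C.; Wang, Y. 2018. Direct learning to rank and rerank. *AISTATS*.
- Vapnik, V.; Chervonenkis, A. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.
- Zhou, B.; Skiena, S. 2023. Does it pay to optimize AUC? *AAAI*. arXiv:2306.01528.

---

# Supplementary Materials

## A The proof of Theorem 1

Notation here is independent of Section 4. Let $p=d-4\ge4$ and let $k$ be a sufficiently large integer. Put
$$A=\Big\{a\in\mathbb Z_{\ge0}^p:\sum_ja_j=k\Big\},\qquad M=|A|=\Theta(k^{p-1}),\qquad Q=p+1,\qquad B=Q^{4k},$$
$$J=\lceil\log_2M\rceil,\qquad \Delta=\lceil\ln(JM)\rceil,\qquad \delta=\frac1{kJ},\qquad \sigma=\frac1{2k}.$$

A scorer with first coordinate $w_0>0$ is written $w=w_0(1,\theta,y)$, where $\theta=(u,s,v)\in\mathbb R^p\times\mathbb R\times\mathbb R$ and $y\in\mathbb R$. We specify an example by its *score* $w^\top x/w_0$. Any affine function of $(\theta,y)$ is the score of a vector $x\in\mathbb R^d$.

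### A.1 The geometry

For $a\in A$ and $0\le\tau\le J$, define the *rivals* and the *reference point*
$$\theta_{a,\tau}=\big((B^\tau Q^{a_j})_j,\ B^\tau,\ \tau/J\big),\qquad \theta^\circ=\big((Q^k)_j,\ 1,\ 0\big).$$
Let $S_a(u)=\sum_jQ^{-a_j}u_j$. At rivals with index $a$ we have $S_a(u)=ps$. At all other rivals and at $\theta^\circ$, some term is at least $Qs$, so $S_a(u)\ge(p+1)s$.

The *penalty* $\Pi(\theta)$ is the total weight of those closed halfspaces below that contain $\theta$. Here $0\le\tau\le J$.

- **Grid $\tau$** consists of $\{u_j\ge Q^ts+o_\tau\}$ for $1\le j\le p$ and $0\le t\le k$, where $o_\tau=B^{\tau-1}Q^{k+1}$. Each has weight $2^\tau/k$.
- **Steps** are the halfspaces $\{v\le\tau/J-\delta\}$. Each has weight $1/J$.
- **Fences** have weight $M$. They are the complements of the linear inequalities
$$|u_j|<B^{J+1},\quad \tfrac12<s<B^{J+1},\quad -1<v<2,\quad S_a(u)>(p-\tfrac14)s,\quad v<\frac\tau J+\frac{2s}{B^{\tau+1}}.$$

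Call $\theta$ *unfenced* if it lies in no fence. The rivals and $\theta^\circ$ are unfenced. The rival $\theta_{a,\tau}$ lies in exactly $k$ halfspaces of each grid $\tau'\le\tau$, namely those with $t<a_j$. It lies in none of the later grids. Thus
$$\Pi(\theta_{a,\tau})=\Pi_\tau:=2^{\tau+1}-1+(J-\tau)/J,\qquad \Pi(\theta^\circ)\le2p+1 .$$

For $a\in A$ and $0\le\tau<J$, define the affine function
$$\eta_{a,\tau}(\theta)=\Delta\left[\frac{S_a(u)-ps}{B^\tau}+(\tau-Jv)+\frac{(J+1)s}{B^{\tau+1}}\right].$$
At $\theta_{a,\tau}$ its value lies in $[0,1]$. At every other rival $\theta_{a',\tau'}$ it is at least $\Delta$. This follows from the first term if $\tau'=\tau$, from the second if $\tau'<\tau$, and from the last two if $\tau'>\tau$. Likewise $\eta_{a,\tau}(\theta^\circ)\ge\Delta$.

**Lemma 3.** Every $\theta$ has $\Pi(\theta)\ge1$. Suppose that $\Pi(\theta)<M$ and that all $\eta_{a,\tau}(\theta)>1$. Then there is a random rival $\hat\theta=(\hat u,\hat s,\hat v)$, with $a$ uniform and independent of $\tau$, such that
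$$\mathbb E\,\Pi(\hat\theta)\le\Pi(\theta)-\sigma,\qquad \hat v\ge v-2B^{-1/2},\qquad \mathbb E(\hat v-v)_+\ge\delta/8 .$$

*Proof.* We may assume that $\theta$ is unfenced. Let $\tau\in\{0,\dots,J\}$ be the largest index with $s\ge B^{\tau-1/2}$.

Fix $\tau'\le\tau$. Let $k_j$ count the halfspaces of grid $\tau'$ in coordinate $j$ that contain $\theta$. If $\sum_jk_j\le k$, then $u_j<Q^{k_j}s+o_{\tau'}$ for all $j$. Choosing $a\in A$ with $a_j\ge k_j$ gives
$$S_a(u)<s\sum_jQ^{k_j-a_j}+p\,o_{\tau'} .\tag{2}$$
If $\sum_jk_j<k$, the right side is at most $(p-\frac12)s+s/4$, which violates a fence. So every grid $\tau'\le\tau$ has at least $k$ halfspaces containing $\theta$.

In particular $\Pi(\theta)\ge2^\tau\ge1$. Now assume the hypotheses of the second claim. Since $2^J\ge M$, we have $\tau<J$. Then $s<B^{\tau+1/2}$, and a fence gives $v<\tau/J+2B^{-1/2}$. So $\theta$ lies in the $J-\tau$ steps with index above $\tau$, and $\Pi(\theta)\ge\Pi_\tau$.

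*Case 1: $v\le\tau/J-\delta$.* One more step contains $\theta$, so $\Pi(\theta)\ge\Pi_\tau+1/J$. Take $\hat\theta=\theta_{a,\tau}$ with $a$ uniform.

*Case 2: at least $k+1$ halfspaces of grid $\tau$ contain $\theta$.* Then $\Pi(\theta)\ge\Pi_\tau+2^\tau/k$. Take $\theta_{a,\tau+1}$ with probability $1/(4k)$ and $\theta_{a,\tau}$ otherwise, with $a$ uniform. The expected penalty is at most $\Pi_\tau+2^\tau/(2k)$, and $\mathbb E(\hat v-v)_+\ge\frac1{4k}\cdot\frac1{2J}$.

If neither case holds, inequality (2) applies with $\tau'=\tau$ and $a=(k_j)_j$. It gives
$$\eta_{a,\tau}(\theta)\le\Delta\big[pQ^{k+1}/B+1/k+(J+1)B^{-1/2}\big]\le1,$$
because $\Delta=O(\log k)$. This contradicts the hypothesis. ∎

### A.2 The examples

We first define two distributions, and sample from them in A.5. Put
$$H=M+2\Delta-1,\quad W=B^{J+2},\quad c=\frac1{10W},\quad \beta=\frac{\delta M}{1200},\quad \rho=Mc^2e^{-H},\quad G=H+\ln\frac1c .$$
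Since $\ln(1/c)=O(kJ)=o(M)$, both $G$ and $\ln(1/\rho)$ are $\Theta(M)$. Let $q=\sigma/M$ and $\varepsilon=q\rho/10$. We need four more ingredients.

- A bijection $i:A\to\{\Delta+1,\dots,\Delta+M\}$. The map $i'(a)=H+2-i(a)$ is a bijection onto the same set.
- The density $g(z)=ce^{-z}$ for $z\ge0$, and $g(z)=ce^{z/W}$ for $z<0$. Its total mass is at most $1/5$, and $\ln g$ is 1-Lipschitz.
- For each halfspace of A.1, an affine function $\gamma(\theta)$ that is at least $1$ on the halfspace. It is at most $-1$ at each rival outside the halfspace, and at $\theta^\circ$ if that is outside. Such a function exists because the halfspace is closed. Let $\Lambda\ge8$ bound every $|\gamma|$ on the unfenced region.
- A random integer $R$, uniform on $\{1,\dots,\lceil2/\varepsilon\rceil\}$.

The number $Z>0$ is chosen in A.5.

| Type | Negative score | Positive score | Mass |
|---|---|---|---|
| bulk | $\xi-v$ | $H-(\xi-v)$ | $g(\xi)\,d\xi$ each |
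| spike $(a,\tau)$, $\tau<J$ | $i(a)-\eta_{a,\tau}$ | $H-(i'(a)-\eta_{a,\tau})$ | $\beta ce^{-i(a)}$ and $\beta ce^{-i'(a)}$ |
| outliers for a halfspace of weight $\omega$ | $G\Lambda^R\gamma(\theta)$ | none | $\omega\rho$ |
| two tolls | $G(\pm4y-1)$ | none | $M\rho$ each |
| beacon | $Z(1-y)$ | $-Z(1-y)$ | $\rho$ each |
| rest | $-G$ | $G$ | remainder |

The halfspace weights sum to $O(M^2)$, and the spikes in each class have mass at most $c$. So the rest has mass at least $1/2$ in each class.

### A.3 Rank losses

Call $w$ *bad* if $w_0\le0$, or $\Pi(\theta)\ge M$, or $|y|\ge1/2$, or some $\eta_{a,\tau}(\theta)\le1$. Every rival is bad, whatever the value of $y$. Put
$$K_0=\frac{\beta^2}{e^2M}=\Theta\!\left(\frac{M^{1-2/(p-1)}}{\log^2M}\right)\le\frac M2 .$$

**Claim 1.** Every $w$ has $L(w)\ge\rho/2$, and every bad $w$ has $L(w)\ge K_0\rho$.

If $w_0\le0$, the two rests are misranked and $L\ge1/4$. Let $w_0>0$. Outliers of mass $\Pi(\theta)\rho$ outscore the positive rest, so $L\ge\Pi(\theta)\rho/2$. If $|y|\ge1/2$, a toll scores at least $G$, so $L\ge M\rho/2$. If $\eta_{a,\tau}\le1$, the two spikes $(a,\tau)$ are misranked. The product of their masses is $\beta^2c^2e^{-H-2}=K_0\rho$.

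**Claim 2.** The scorer $(1,\theta^\circ,0)$ has $L=O(\rho)$.

The beacons and the outliers with positive score have total mass $O(\rho)$, so set them aside. Among the other negatives, the mass scoring at least $z$ is $O(ce^{-z})$ for every $z$. For the bulk this is direct. For the spikes it follows from $\eta\ge\Delta$ and $J\beta e^{-\Delta}\le1$. All remaining negatives score at most $-G$, and $ce^G\ge1$.

In the same way, the positive mass scoring at most $z$ is $O(ce^{z-H})$. Split the misranked pairs by their positive score into the two tails beyond $\pm G$ and $O(G)$ unit intervals. Each part contributes $O(c^2e^{-H})$, and $G=O(M)$.

### A.4 Stochastic dominance

Let $w=w_0(1,\theta,y)$ not be bad. Take $\hat\theta$ from Lemma 3. Independently, let $\hat y=2$ with probability $q$ and $\hat y=y$ otherwise. Put $\hat w=w_0(1,\hat\theta,\hat y)$.

Let $T_-(z)$ be the negative mass scoring above $z$ under $w$, minus its expectation under $\hat w$. Define $T_+(z)$ in the same way for the positive mass scoring below $z$. We bound the contribution of each type to $T_-(z)$.

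**Bulk and spikes.** Since $v,\hat v\in(-1,2)$, the bulk contributes
$$\mathbb E\int_{z+v}^{z+\hat v}g\ \ge\ \big(e^{-2}\delta/8-2e^2B^{-1/2}\big)\,g(z)\ \ge\ \delta g(z)/100 .$$
Under $w$ every negative spike scores at least $-W$. So the spikes contribute a nonnegative amount when $z<-W$.

Now let $z\ge-W$. At a rival, its own spike scores at most $i(a)$, and every other spike $(a',\tau')$ scores at most $i(a')-\Delta$. The expected spike mass above $z$ is therefore at most
$$2\beta c\,e^{-\max(z,0)}\Big(\frac1M+Je^{-\Delta}\Big)\le\frac{4e\beta}{M}\,g(z)\le\delta g(z)/100 .$$
So the bulk and spikes together contribute at least $0$ at every $z$.

**Outliers.** Under $w$, mass $\Pi(\theta)\rho$ scores at least $G\Lambda^R$, and the other outliers score at least $-G\Lambda^{R+1}$. Under $\hat w$, mass $\Pi(\hat\theta)\rho$ scores at most $G\Lambda^{R+1}$, and the others score at most $-G\Lambda^R$. The laws of $R$ and $R+1$ are within $\varepsilon/2$ in total variation. By Lemma 3 the outliers contribute at least
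$$\sigma\rho\,\Pr[-G\Lambda^R\le z<G\Lambda^R]-\varepsilon\ \ge\ \sigma\rho\,\mathbf 1[|z|<8G]-\varepsilon .$$

**Tolls.** Under $w$ both lie in $(-3G,G)$. When $\hat y=2$, one rises to $7G$ and the other falls. They contribute at least $-qM\rho\,\mathbf 1[|z|<8G]$. Since $qM=\sigma$, the gain from the outliers covers this.

**Beacon.** With probability $q$ it falls from above $Z/2$ to $-Z$, and otherwise it stays put. Its contribution is never negative, and it equals $q\rho$ for $|z|\le Z/2$.

The positive bulk, spikes and beacon are mirror images of the negative ones, and the rests do not move. Hence
$$T_\pm(z)\ge q\rho-\varepsilon=9\varepsilon\qquad\text{for }|z|\le Z/2 .\tag{3}$$

### A.5 A finite dataset

Clip $\xi$ to a bounded interval, moving mass at most $\varepsilon$ in each class. Then choose $Z$ so that all scores other than the beacons lie in $(-Z/2,Z/2)$ whenever $\theta$ is unfenced and $|y|\le2$. Finally, replace each class by a sample that approximates it within $\varepsilon$ on halfspaces. The resulting dataset has $\log n=O(M)$.

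These steps change each halfspace mass by at most $2\varepsilon$. So they change $T_\pm(z)$ and $L(w)$ by at most $4\varepsilon\le\rho/4$. By (3), $T_\pm(z)>0$ for $|z|\le Z/2$. For other $z$ only the beacons contribute, so $T_\pm(z)\ge0$.

On this dataset, then, the negative scores of $\hat w$ are stochastically smaller than those of $w$, and its positive scores are stochastically larger. For every pointwise loss,
$$\mathbb E\,R_\ell(\hat w)\le R_\ell(w),$$
with strict inequality if $\ell_+$ or $\ell_-$ is strictly monotone. Some outcome $w'$ of $\hat w$ satisfies the same inequality, and $w'$ is bad. If $w$ has an intercept, give $\hat w$ the same one.

By Claims 1 and 2, $\rho/4\le L^\star\le C\rho$, and every bad scorer has $L\ge(K_0-\frac14)\rho$. So $m=\Theta(M)$ and $\log n=\Theta(m)$. For any $K\le K_0/(2C)$, every bad scorer has $L>KL^\star$. In particular, a scorer with $L\le KL^\star$ is not bad, and the argument above applies to it. Since $p-1=d-5$, this proves Theorem 1. ∎
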